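\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bo}{\widehat\beta^{0}}
\newcommand{\hS}{\widehat S}

\begin{document}

\title{A two-stage algorithm for penalized hazards regression\\ in optimal sublinear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms with oracle guarantees for the folded-concave penalized Cox's model pass repeatedly over the data, and their complexity bounds rely on upper sparse eigenvalues. We show that neither is needed. Under a one-sided restricted eigenvalue condition, a randomized two-stage algorithm finds the true support and the oracle estimator with probability $1-\alpha$ in expected time $O(p\log(s/\alpha)/b^2)$, plus the time to read $s$ of the $p$ covariates polylogarithmically many times. Here $s$ is the sparsity and $b$ the minimal signal strength. Even for $b\asymp\sqrt{\log p/n}$, the leading term is only a fraction of order $\log s/\log p$ of the cost of one gradient evaluation. A lower bound for all adaptive algorithms shows that this term is optimal. A second one shows that its inverse-square dependence on the restricted eigenvalue cannot be improved.
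\end{abstract}

\noindent{\bf Keywords}: coordinate descent, Cox's proportional hazards model, oracle property, restricted eigenvalue, sequential test, sublinear time.

\section{Introduction}

Survival studies often record many more candidate covariates than subjects. A standard way to find the few that affect the hazard is to minimize
\begin{equation}\label{eq:main}
\cL(\beta)+\sum_{j=1}^p p_\lambda(|\beta_j|),
\end{equation}
where $\cL$ is the negative log partial likelihood of $n$ subjects and $p_\lambda$ is a folded concave penalty such as SCAD \citep{FL01} or MCP \citep{Z10}. The benchmark is the oracle estimator, which minimizes $\cL$ over the $s$ relevant covariates. A procedure that reproduces it has the strong oracle property.

Although \eqref{eq:main} is nonconvex, \citet{FGS21} obtain this property with TLAMM, a proximal gradient method that solves a Lasso problem and then turns to \eqref{eq:main}. Their guarantee has two costs. First, every iteration reads all the data, and the bound on the number of iterations is of order $\lambda^{-2}$ at best. For time-independent covariates this gives $np/\lambda^2$ operations. Second, it needs an upper sparse eigenvalue bound and a dimension-free Lipschitz constant for $\nabla\cL$. Both fail when the covariates share a common factor.

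How much computation does the oracle property actually require? Treating the covariate bound, the restricted eigenvalue and the $\ell_1$ norm of the signal as constants, we give an algorithm with error probability $\alpha$ and expected running time
\begin{equation}\label{eq:headline}
O\Big(\frac{p\log(s/\alpha)}{\lambda^2}+ns\log^3(n/\alpha)\Big).
\end{equation}
It needs neither of the two upper curvature conditions. For time-dependent covariates, only the second term changes, by a factor $n$. One may take $\lambda$ proportional to the minimal signal strength $b$, and we prove that every algorithm must read of order $p\log(s/\alpha)/b^2$ covariate values. At the weakest signal level $b\asymp\sqrt{\log p/n}$, with $\alpha$ fixed and $p\gtrsim s\log^3n\log p$, the complexity of the problem is therefore
\[
\Theta(np\log s/\log p).
\]
The restricted eigenvalue $\rho$ enters the leading term as $\rho^{-2}$, and we show that this power is also necessary.

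The difficulty lies in the correlation among covariates. A relevant covariate may look irrelevant until others have entered the model. Without an upper eigenvalue bound, a constant fraction of the irrelevant ones may violate the optimality conditions at once, so we cannot afford to screen and then refit all violators. Instead we admit covariates one at a time, by a very short sequential test whose acceptance probability grows at least linearly with the violation. The analysis rests on a potential that adds to the objective the $\ell_1$ mass of the signal not yet admitted. Whatever coordinate descent fails to gain on the first part, the tests gain on the second.

Section \ref{sec:method} describes the algorithm. Section \ref{sec:eigen} states and verifies the curvature condition. Section \ref{sec:theory} gives the oracle property, the running time and the lower bounds, and Section \ref{sec:dis} discusses limitations. Proofs are in the appendix.

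\medskip\noindent{\bf Related Work}: Statistical theory for the high-dimensional Cox's model is developed by \citet{BFJ11} and \citet{H13}. \citet{N26} gives a recent two-stage oracle procedure for fixed $s$. Fast algorithms for folded concave penalties in other models are due to \citet{WLZ14}, \citet{ZLZ18} and \citet{FLSZ18}. All evaluate full gradients and use two-sided sparse eigenvalue conditions. For least squares, \citet{FZ19} remove the upper eigenvalue condition from the statistical theory, and \citet{CLTZ26} give a nearly linear time method for variable selection on well-conditioned designs.

Sublinear optimization by sampling entries is studied by \citet{CHW12}, and tests on subsamples are used to guide coordinate steps by \citet{BKRW11}. The closest guarantees concern linear regression. The method of \citet{MS18} reaches accuracy $b$ from $ps^2+ps/b^2$ entries, up to logarithms, under two-sided sparse eigenvalue conditions. \citet{SBA20} select variables by sequential elimination under the irrepresentable condition, with confidence bounds involving $\log p$. That sequential sampling can replace $\log p$ by $\log s$ was found for directly observed, independent coordinates; see \citet{MN14} and \citet{C14}. Our first lower bound adapts their change of measure. We know of no earlier algorithm that attains this rate in a regression model under a restricted eigenvalue condition alone. We also borrow geometric continuation in the penalty \citep{XZ13}, the one-sided test underlying the cumulative sum scheme \citep{P54}, and the comparison and truncation arguments for randomized coordinate descent \citep{RT14}.

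\medskip\noindent{\bf Notation}: The true coefficient vector $\beta^*$ has support $S$, with $|S|\le s$ and $s\ge1$. We write $u_A$ for the restriction of $u$ to $A$, $\mathbf e_j$ for a coordinate vector, $u^{\otimes2}=uu^\top$ and $x_+=\max(x,0)$. The largest absolute entry of a matrix $H$ is $\|H\|_{\max}$. The relation $\lesssim$ hides a constant factor.

\section{Methodology}\label{sec:method}

Subject $i$ has follow-up time $Z_i$, failure indicator $\delta_i$ and covariates $X_i(t)\in\mathbb R^p$. As in \citet{FGS21}, we assume throughout that $\|X_i(t)\|_\infty\le M$. The loss is
\[
\cL(\beta)=\frac1n\sum_{i=1}^n\delta_i\Big\{\log\sum_{l:Z_l\ge Z_i}e^{\beta^\top X_l(Z_i)}-\beta^\top X_i(Z_i)\Big\},
\]
and the oracle estimator $\bo$ minimizes it over vectors supported on $S$. Let $\pi_{il}\propto e^{\beta^\top X_l(Z_i)}$ be the probability weights on the risk set $\{l:Z_l\ge Z_i\}$. Then
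\[
\nabla\cL(\beta)=\frac1n\sum_{i,l}\delta_i\pi_{il}\{X_l(Z_i)-X_i(Z_i)\},\qquad
\nabla^2\cL(\beta)=\frac1n\sum_i\delta_i\operatorname{Cov}_{l\sim\pi_i}\{X_l(Z_i)\}.
\]
In particular, $\cL$ is convex and
\begin{equation}\label{eq:smooth}
|\nabla_j\cL|\le2M,\qquad \nabla^2_{jj}\cL\le M^2 .
\end{equation}

We charge one unit for reading a covariate value, drawing a uniform random number, or performing an arithmetic operation, including $\exp$, $\log$ and $p_\lambda'$. The subjects are sorted by $Z_i$. Put $N=n$ for time-independent covariates and $N=n^2$ otherwise. If the linear predictors are stored, then computing one partial derivative or changing one coefficient costs $O(N)$. A full gradient costs $O(Np)$.

A noisy partial derivative is much cheaper. Draw $I$ uniformly from $\{1,\dots,n\}$ and $J$ from $\pi_I$, and set
\begin{equation}\label{eq:xi}
\xi=\delta_I\{X_{Jj}(Z_I)-X_{Ij}(Z_I)\},\qquad\text{so that}\quad \E\xi=\nabla_j\cL(\beta),\quad|\xi|\le2M .
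\end{equation}
For time-independent covariates we instead draw $J$ independently of $I$, with probabilities proportional to $\sum_i\delta_i\pi_{il}$. The mean is unchanged, and cumulative sums give these probabilities in time $O(n)$. In both cases, alias tables \citep{V91} can be rebuilt in time $O(N)$ whenever $\beta$ changes. Each draw then costs $O(1)$, for any $j$.

The algorithm keeps a working set $A$ and a vector $\beta$ supported on $A$. Given a penalty $q$, call $\tau=q'(0+)$ its \emph{level} and put $h(x)=q(|x|)-\tau|x|$. There are two operations.

\medskip\noindent{\bf Update of $j\in A$.} Replace $\beta_j$ by $\beta_j+u$, where $u$ minimizes
\begin{equation}\label{eq:psi}
\psi_j(u)=\{\nabla_j\cL(\beta)+h'(\beta_j)\}u+M^2u^2/2+\tau(|\beta_j+u|-|\beta_j|).
\end{equation}
This is a soft-thresholding step.

\medskip\noindent{\bf Probe of $j\notin A$.} Draw a fair sign $\varsigma$, set $U=0$, and repeat the following round.
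\begin{enumerate}
\item With probability $1/N$, \emph{inspect} $j$ and stop. To inspect is to compute $\nabla_j\cL(\beta)$ and, if its absolute value is at least $2\tau$, to \emph{admit} $j$ to $A$ and update it.
\item Otherwise draw a fresh $\xi$ as in \eqref{eq:xi} and add $\varsigma\xi-3\tau$ to $U$. Stop if $U\le0$.
\end{enumerate}

In a \emph{run} of duration $t$, each $j\in A$ is updated at rate $\kappa$ and each $j\notin A$ is probed at rate $4M/\tau$, according to independent Poisson clocks on $[0,t]$. The clocks only determine the order of the operations. They are simulated at cost $O(1)$ per event by a single clock of rate $\kappa|A|+4Mp/\tau$, discarding probes of members of $A$.

\medskip\noindent{\bf Algorithm 1} (probed coordinate descent). The inputs are $p_\lambda$, $M$, a curvature bound $\rho$, an accuracy $\varepsilon\in(0,\lambda/\rho]$, and numbers $\kappa,\ell,m\ge1$. Start from $\beta=0$ and $A=\emptyset$, and let $K=\lfloor\log_2(M/\lambda)\rfloor$.
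\begin{description}
\item[Stage 1.] For $k=K,K-1,\dots,0$, make a run of duration $5(\ell+k)$ with $q(x)=2^k\lambda x$.
\item[Stage 2.] With $q=p_\lambda$, make a run of duration $5\ell$. Then make a final run without probes, of duration $5\ell+10\log\{\lambda/(\rho\varepsilon)\}$.
\item[Output.] Return $\widehat\beta=\beta$ and $\hS=\{j:|\widehat\beta_j|>\varepsilon\}$. Stop and return early if $|A|$ ever exceeds $m$.
\end{description}

\section{Localized Restricted Eigenvalues}\label{sec:eigen}

Our curvature condition is a lower bound only. Put $D(\Delta)=\cL(\bo+\Delta)-\cL(\bo)-\nabla\cL(\bo)^\top\Delta$.

\begin{cond}\label{c:re}
The oracle estimator exists, and for some $\rho,r>0$,
\[
D(\Delta)\ge\frac\rho2\|\Delta\|_2^2\qquad\text{whenever}\quad\|\Delta\|_1\le\min\{r,\,21\sqrt s\|\Delta\|_2\}.
\]
\end{cond}

\citet{FGS21} work with $\rho_-(k,r_0)$ and $\rho_+(k,r_0)$, the infimum and supremum of $u^\top\nabla^2\cL(\beta)u$ over $k$-sparse unit vectors $u$ and $\|\beta-\beta^*\|_1\le r_0$. With the constant used in their proofs, their condition requires $k>3200s\{\rho_+(k,r_0)/\rho_-(k,r_0)\}^2$ for some $k$. Much less suffices here.

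\begin{prop}\label{p:lse}
Suppose that $\rho_-(k,r_0)>0$, $k\ge1+882s\,\rho_+(1,r_0)/\rho_-(k,r_0)$ and $\|\bo-\beta^*\|_1\le r_0/2$. Then Condition \ref{c:re} holds with $\rho=\rho_-(k,r_0)/2$ and $r=r_0/2$.
\end{prop}

The gain is strict. For a Hessian proportional to the matrix of constant correlation $1/2$, the ratio $\rho_+/\rho_-$ is $k+1$ for $2\le k\le p$. Their inequality then fails for every $k\le p$, although the smallest eigenvalue stays bounded away from zero.

We next verify Condition \ref{c:re} from the model, along with the bounds on $\bo$ needed later. Let $W_i(t)=1\{Z_i\ge t\}e^{\beta^{*\top}X_i(t)}$ and $\bar x(t)=\E\{W_1(t)X_1(t)\}/\E W_1(t)$, with $0/0=0$.

\begin{cond}\label{c:model}
The subjects are i.i.d., are followed on $[0,t^*]$, and have predictable covariates. The failure counting process of subject $i$ has intensity $W_i(t)\lambda_0(t)$. Moreover, $|\beta^{*\top}X_i(t)|\le M_0$, $\int_0^{t^*}\lambda_0\le M_0$, and for some $\rho_0>0$,
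\[
\Sigma:=\E\int_0^{t^*}(X_1-\bar x)^{\otimes2}W_1\lambda_0\,dt\succeq\rho_0I .
\]
\end{cond}

Define $w_j=\Sigma_{SS}^{-1}\mathbf e_j$ for $j\in S$ and $w_j=\mathbf e_j-\Sigma_{SS}^{-1}\Sigma_{Sj}$ for $j\notin S$, padding with zeros where needed. Let $\omega=\max_j\|w_j\|_1$, and let $\eta=\sqrt{\log(2p/\alpha)/n}$ for $\alpha\in(0,1)$.

\begin{thm}\label{t:model}
Under Condition \ref{c:model}, there are $c,C>0$ depending only on $M,M_0,\rho_0$ such that $\omega\le C\sqrt s$ and the following is true. If $s\eta\le c$, then with probability at least $1-\alpha$, Condition \ref{c:re} holds with $\rho=\rho_0/16$ and $r=1/(2M)$, and
\begin{gather*}
\|\bo-\beta^*\|_1\le r,\qquad\|\bo-\beta^*\|_2\le\|\nabla\cL(\beta^*)_S\|_2/\rho,\\
\max\{\|\bo-\beta^*\|_\infty,\ \|\nabla\cL(\bo)\|_\infty\}\le C\eta(1+\omega s\eta).
\end{gather*}
\end{thm}

The requirement $n\gtrsim s^2\log p$ is the one under which \citet{FGS21} verify their eigenvalue condition. The last bound is of order $\eta$ if $\omega$ is bounded, and for every design if $n\gtrsim s^3\log(2p/\alpha)$.

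\section{Theoretical Results}\label{sec:theory}

We take a penalty whose concavity is dominated by the curvature of the loss.

\begin{cond}\label{c:pen}
We have $p_\lambda(0)=0$ and $p_\lambda'(0+)=\lambda$. The derivative $p_\lambda'$ is nonincreasing, is $(\rho/4)$-Lipschitz, and vanishes on $[a_1\lambda,\infty)$.
\end{cond}

Examples are MCP with $a_1=4/\rho$ and SCAD with $a_1=2+4/\rho$.

\subsection{Statistical Properties}

In the main theorem the data are fixed, and probability refers to the algorithm alone.

\begin{thm}[Strong Oracle Property]\label{t:oracle}
Suppose that Conditions \ref{c:re} and \ref{c:pen} hold and that
\begin{equation}\label{eq:lambda}
2\|\nabla\cL(\bo)\|_\infty\le\lambda\le\rho r/(420s).
\end{equation}
Let $\Gamma\ge\max\{1,\|\bo\|_1/r\}$ and $\alpha\in(0,1)$, and take
\begin{equation}\label{eq:tuning}
\kappa\ge700\,\Gamma M^2/\rho,\qquad\ell\ge\log(2200\,\Gamma s/\alpha),\qquad m\ge5\cdot10^4(\Gamma+K)sM^2/\rho .
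\end{equation}
Put $\theta=\max\{a_1,64/\rho\}\lambda$ and $s_0=|\{j\in S:|\bo_j|<\theta\}|$. With probability at least $1-\alpha$, Algorithm 1 does not stop early and
\[
\|\widehat\beta-\bo\|_2\le\max\{\varepsilon,\ 40\lambda\sqrt{s_0}/\rho\}.
\]
If $s_0=0$, then on the same event $\hS=S$, and the iterates converge almost surely to $\bo$ when the final run is continued indefinitely.
\end{thm}

The strong oracle theorem of \citet[Theorem 3]{FGS21} assumes $\|\bo-\beta^*\|_\infty\lesssim\lambda\lesssim\min_{j\in S}|\beta^*_j|$. Its proof also uses $\lambda\lesssim r/s$ and the left inequality in \eqref{eq:lambda}. By Proposition \ref{p:lse}, that setting is covered, up to constants, by the case $s_0=0$. Under Condition \ref{c:model}, $\E\|\nabla\cL(\beta^*)_S\|_2^2\lesssim s/n$. Hence Theorems \ref{t:model} and \ref{t:oracle} also give the weak oracle rate $\sqrt{s/n}$ when $s_0=0$ and $\varepsilon\le n^{-1/2}$.

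\subsection{Computational Theory}

\begin{thm}[Running Time]\label{t:time}
For any data and any $\lambda\le M/2$, the expected cost of Algorithm 1 is at most a universal constant times
\[
\frac{M^2p\,\ell}{\lambda^2}+N\kappa m\Big\{K(\ell+K)+\log\frac{\lambda}{\rho\varepsilon}\Big\}.
\]
\end{thm}

With equality in \eqref{eq:tuning}, the first term is $M^2p\lambda^{-2}\log(2200\,\Gamma s/\alpha)$. The second is $Ns(\Gamma M^2/\rho)^2$ up to logarithms. For comparison, Theorem 4 of \citet{FGS21} gives $Np\,R^2\rho_c^2\lambda^{-2}$ or more for the first stage alone, where $R$ is the radius of the search region and $\rho_c$ is the Lipschitz constant of $\nabla\cL$.

To state optimality, fix $\rho_0\in(0,1/26]$ and $\omega_0\ge2/\rho_0$. Let $\mathcal P$ be the class of laws that satisfy Condition \ref{c:model} with $M=M_0=1$ and have
\[
\omega\le\omega_0,\qquad|S|\le s,\qquad\|\beta^*\|_1\le1,\qquad|\beta^*_j|\ge b\ \text{ for all }j\in S .
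\]

\begin{thm}[Optimality]\label{t:opt}
Let $s\ge2$, $p\ge\max\{2s,300\}$, $0<b\le1/s$ and $0<\alpha\le1/4$. There are universal constants $c,C>0$ and a constant $C_1=C_1(\rho_0,\omega_0)$ with the following properties.
\begin{enumerate}
\item[(a)] If $b\ge C_1\eta$, Algorithm 1 can be tuned so that, under every law in $\mathcal P$, we have $\hS=S$ and $\|\widehat\beta-\bo\|_2\le1/n$ with probability at least $1-\alpha$. Its expected cost is at most
\[
C\,\frac{p\log(s/\alpha)}{\rho_0^2b^2}+C\rho_0^{-2}Ns\log^3(n/\alpha).
\]
\item[(b)] For any $n$, consider a randomized algorithm that is given all $(Z_i,\delta_i)$, reads covariate values adaptively, and returns $S$ with probability at least $1-\alpha$ under every law in $\mathcal P$. Under some law in $\mathcal P$ with time-independent covariates, the expected number of values it reads is at least
\[
c\,p\Big[\frac{\log(s/\alpha)}{\rho_0b^2}+\min\Big\{\frac1{\rho_0^2b^2},\ \log p\Big\}\Big].
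\]
\end{enumerate}
\end{thm}

For fixed $\rho_0$, the leading term in (a) is thus optimal jointly in $p$, $s$, $b$ and $\alpha$. For fixed $s$ and $\alpha$, and $\log p\ge(\rho_0b)^{-2}$, it is optimal jointly in $p$, $b$ and $\rho_0$. No complexity-theoretic assumption is involved.

\section{Discussion}\label{sec:dis}

The oracle estimator in Cox's model can be found in less time than it takes to read the data, even when the covariates share strong common factors. Some limitations remain. The algorithm needs random access to the data and bounds on $M$, $\rho$, $s$ and $\Gamma$, although the last two enter the leading term only through a logarithm. The constants are large, and we make no claim about practical speed. We have not lowered the sample size $s^2\log p$. When $1/\rho_0$ and $s/\alpha$ grow together, the upper bound contains $\rho_0^{-2}\log(s/\alpha)$ while the lower bound contains at most $\rho_0^{-2}+\rho_0^{-1}\log(s/\alpha)$. We leave this gap, and the logarithms in the second term of \eqref{eq:headline}, open.

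\appendix

\section{Technical Lemmas}

Fix the data and a run with penalty $q$ and level $\tau\le M$. Let $\mu=0$ in Stage 1 and $\mu=\rho/4$ in Stage 2. Then $h$ is concave, nonpositive and $\tau$-Lipschitz, $h'(0)=0$, and $h'$ is $\mu$-Lipschitz. At a state $(\beta,A)$, write $\Delta=\beta-\bo$, $g=\nabla\cL(\beta)$, $F(\beta)=\cL(\beta)+\sum_jq(|\beta_j|)$, and
\[
\Phi=\sum_{j\notin A}|\bo_j|,\qquad V=F(\beta)-F(\bo)+\tau\Phi .
\]
The state is a Markov jump process with bounded rates. We denote its generator by $\cG$.

\begin{lem}[Probes]\label{l:probe}
A probe admits $j$ with probability at least $(|g_j|-3\tau)_+/(4M)$. Its expected cost is $O(M/\tau)$ if $|g_j|<2\tau$, and is $O(N)$ times the probability of admission otherwise.
\end{lem}

\begin{proof}
Condition on $\varsigma$, and extend the steps $\varsigma\xi-3\tau$ to an infinite i.i.d.\ sequence with partial sums $U_k$. The steps lie in $[-5M,2M]$.

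Suppose that $\gamma=|g_j|-3\tau>0$ and $\varsigma=\operatorname{sign}(g_j)$, so that the steps have mean $\gamma$. By Hoeffding's inequality, $Y=\inf_{k\ge1}U_k$ is integrable. We have $Y=U_1+\min(0,Y')$, where $Y'$ has the law of $Y$. Taking expectations gives $\E Y_+=\gamma$. Since $Y\le2M$, it follows that $\PP(Y>0)\ge\gamma/(2M)$. On this event the probe almost surely ends in an inspection, which admits $j$. The sign is correct with probability $1/2$, proving the first claim.

Let $R$ be the number of rounds. The probability of inspection is $\sum_{k\ge1}\PP(R\ge k)/N=\E R/N$, so the expected cost is $O(\E R)$. If $|g_j|\ge2\tau$, every inspection is an admission, proving the last claim. If $|g_j|<2\tau$, the steps have mean at most $-\tau$ for either sign. With $T=\min\{k\ge1:U_k\le0\}$, Wald's identity gives $\tau\E(T\wedge k)\le-\E U_{T\wedge k}\le5M$. Hence $\E R\le\E T\le5M/\tau$.
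\end{proof}

\begin{lem}[Descent and Drift]\label{l:drift}
Along the segment traversed by an update, $F$ does not exceed its value before the update. The potential $V$ never increases within a run, and each admission lowers it by at least $\tau^2/(2M^2)$. Moreover,
\begin{equation}\label{eq:drift}
\cG V\le-V+3\tau\Phi+\tfrac12(\mu+M^2/\kappa)\|\Delta\|_2^2 .
\end{equation}
In a run without probes, \eqref{eq:drift} still holds if $\Phi=0$.
\end{lem}

\begin{proof}
By \eqref{eq:smooth} and concavity of $h$, we have $F(\beta+u\mathbf e_j)-F(\beta)\le\psi_j(u)$. The function $\psi_j$ is convex and vanishes at $0$, so it is nonpositive between $0$ and its minimizer. Also, $\Phi$ never increases. At an admission, $\beta_j=0$ and $\min\psi_j=-(|g_j|-\tau)^2/(2M^2)\le-\tau^2/(2M^2)$. This proves the claims on descent.

Put $c_j=\{g_j+h'(\beta_j)\}\Delta_j+\tau(|\beta_j|-|\bo_j|)$. Convexity of $\cL$ and the Lipschitz property of $h'$ give
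\begin{equation}\label{eq:cj}
\sum_jc_j\ge F(\beta)-F(\bo)-\frac\mu2\|\Delta\|_2^2=V-\tau\Phi-\frac\mu2\|\Delta\|_2^2 .
\end{equation}
Since $\kappa\ge1$ and $|\cdot|$ is convex, an index $j\in A$ contributes to $-\cG V$ at least
\[
-\kappa\,\psi_j(-\Delta_j/\kappa)\ge c_j-M^2\Delta_j^2/(2\kappa).
\]
For $j\notin A$ we have $\beta_j=0$, so $c_j\le(|g_j|-\tau)|\bo_j|$. By Lemma \ref{l:probe}, such an index is admitted at rate at least $(|g_j|-3\tau)_+/\tau$, and its admission lowers $\tau\Phi$ by $\tau|\bo_j|$. It therefore contributes at least
\[
(|g_j|-3\tau)_+|\bo_j|\ge c_j-2\tau|\bo_j| .
\]
Summing over $j$ and using \eqref{eq:cj} proves \eqref{eq:drift}. If $\Phi=0$, both sides of the last display vanish, so probes are not needed.
\end{proof}

\begin{lem}[Decay]\label{l:decay}
Let $v\ge0$. Suppose that at every state reachable in a run, $V\ge-v/4$, and $\cG V\le-V/4$ if $V>v$. Then for any $w\ge v$ with $w>0$,
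\[
\PP(V_t>w)\le\tfrac54e^{-t/5}(V_0)_+/w .
\]
\end{lem}

\begin{proof}
Let $\widetilde V=(V+v/4)1\{V>v\}$. It is bounded during the run, and $0\le\widetilde V\le\min\{V+v/4,\,5V_+/4\}$. If $V>v$, then $\cG\widetilde V\le\cG V\le-\widetilde V/5$. If $V\le v$, then $\widetilde V$ remains zero by monotonicity. Dynkin's formula gives $\E\widetilde V_t\le e^{-t/5}\widetilde V_0$. Now apply Markov's inequality.
\end{proof}

\begin{lem}[Growth]\label{l:growth}
Assume Condition \ref{c:re} and \eqref{eq:lambda}. If $\lambda\le\tau\le\tau_*:=\rho r/(420s)$, then for every $\Delta$,
\[
\Psi_\tau(\Delta):=\cL(\bo+\Delta)-\cL(\bo)+\tau\|\Delta_{S^c}\|_1\ge\frac\rho2\|\Delta\|_2\min\{\|\Delta\|_2,\ 20\tau\sqrt s/\rho\}.
\]
\end{lem}

\begin{proof}
Since $\nabla\cL(\bo)_S=0$, we have $\Psi_\tau(\Delta)\ge D(\Delta)+\tau\|\Delta_{S^c}\|_1/2$, and both terms are nonnegative. Suppose that $\|\Delta\|_2\le20\tau\sqrt s/\rho$. If $\|\Delta_{S^c}\|_1\ge20\sqrt s\|\Delta\|_2$, the second term is at least $\rho\|\Delta\|_2^2/2$. Otherwise $\|\Delta\|_1\le21\sqrt s\|\Delta\|_2\le r$, and Condition \ref{c:re} applies to the first term. The bound extends to larger $\Delta$ because $\Psi_\tau$ is convex and $\Psi_\tau(0)=0$.
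\end{proof}

\section{Proof of Proposition \ref{p:lse}}

We use the sampling argument behind the transfer principle of \citet{O16}. Write $\rho_-=\rho_-(k,r_0)$, and let $H=\nabla^2\cL(\beta)$ with $\|\beta-\beta^*\|_1\le r_0$. For $\Delta\ne0$, let $u$ be the average of $k$ independent vectors, each equal to $\|\Delta\|_1\operatorname{sign}(\Delta_j)\mathbf e_j$ with probability $|\Delta_j|/\|\Delta\|_1$. As $u$ is $k$-sparse,
\[
0\le\E\,u^\top(H-\rho_-I)u\le(1-1/k)\Delta^\top(H-\rho_-I)\Delta+\rho_+(1,r_0)\|\Delta\|_1^2/k .
\]
If $\|\Delta\|_1^2\le441s\|\Delta\|_2^2$, this gives $\Delta^\top H\Delta\ge\rho_-\|\Delta\|_2^2/2$. If also $\|\Delta\|_1\le r_0/2$, the bound holds along the segment from $\bo$ to $\bo+\Delta$. Taylor's formula completes the proof. \qed

\section{Proof of Theorem \ref{t:model}}

Constants in this section depend only on $M,M_0,\rho_0$. Steps 1 and 2 follow the approach of \citet{H13}. We use Lemma 2.1 of \citet{vdG95}: a locally square integrable martingale $\mathcal M$, starting at zero and with jumps bounded by $d$, satisfies
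\begin{equation}\label{eq:bern}
\PP(|\mathcal M_t|\ge x,\ \langle\mathcal M\rangle_t\le v)\le2\exp\{-x^2/(2v+2dx)\}.
\end{equation}

\emph{Step 1: concentration.} Let $u=\nabla\cL(\beta^*)$, $H=\nabla^2\cL(\beta^*)$, $\bar W=n^{-1}\sum_iW_i$ and $\bar X=\sum_iW_iX_i/\sum_iW_i$. The compensator of $H$ is
\begin{align*}
\widetilde H&=\frac1n\sum_i\int(X_i-\bar X)^{\otimes2}W_i\lambda_0\,dt\\
&=\frac1n\sum_i\int(X_i-\bar x)^{\otimes2}W_i\lambda_0\,dt-\int(\bar X-\bar x)^{\otimes2}\bar W\lambda_0\,dt .
\end{align*}
The entries of $u$ and of $H-\widetilde H$ are terminal values of martingales whose jumps and predictable variations are $O(1/n)$. The first term on the last line is an average of i.i.d.\ matrices with bounded entries and mean $\Sigma$. Each entry in row $j$ of the second term is at most
\[
2M\int\Big|\frac1n\sum_iW_i(X_{ij}-\bar x_j)\Big|\lambda_0\,dt
\]
in absolute value. This variable has mean $O(n^{-1/2})$ and changes by $O(1/n)$ when one subject is replaced. By \eqref{eq:bern}, the bounded differences inequality and a union bound, with probability at least $1-\alpha/2$,
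\begin{equation}\label{eq:conc}
\|u\|_\infty+\|H-\Sigma\|_{\max}+\|\widetilde H-\Sigma\|_{\max}\le C_0\eta .
\end{equation}

Next, $w_j^\top\Sigma w_j\le\max\{1/\rho_0,\Sigma_{jj}\}\lesssim1$. Thus $\|w_j\|_2\lesssim1$, and $\omega\lesssim\sqrt s$ because $w_j$ is $(s+1)$-sparse. The martingale ending in $w_j^\top u$ has jumps at most $2M\omega/n$ and predictable variation $w_j^\top\widetilde Hw_j/n$. On \eqref{eq:conc}, this variation is $O\{(1+\omega^2\eta)/n\}=O(1/n)$. Since $\omega\eta\lesssim1$, \eqref{eq:bern} gives $\max_j|w_j^\top u|\lesssim\eta$ outside a further event of probability $\alpha/2$. We work on the remaining event.

\emph{Step 2: curvature.} Moving from $\beta^*$ to $\beta$ multiplies each $\pi_{il}$ by at least $e^{-2M\|\beta-\beta^*\|_1}$. A variance is the minimum of the second moments about constants, so $\nabla^2\cL(\beta)\succeq e^{-2}H$ if $\|\beta-\beta^*\|_1\le2r$. For such $\beta$, for $\|\Delta\|_1\le21\sqrt s\|\Delta\|_2$, and for $c$ small,
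\begin{equation}\label{eq:curv}
\Delta^\top\nabla^2\cL(\beta)\Delta\ge e^{-2}(\rho_0-441C_0s\eta)\|\Delta\|_2^2\ge\rho\|\Delta\|_2^2 .
\end{equation}
Take $\Delta$ supported on $S$ with $\|\Delta\|_2=3C_0\sqrt s\eta/\rho$. Then $\|\Delta\|_1\le r$ for $c$ small, and \eqref{eq:conc} and \eqref{eq:curv} give $\cL(\beta^*+\Delta)>\cL(\beta^*)$. So $\bo$ exists and is unique, and $\Delta^0=\bo-\beta^*$ satisfies $\|\Delta^0\|_1\le3C_0s\eta/\rho\le r$. Condition \ref{c:re} now follows from \eqref{eq:curv}. With $H_t=\nabla^2\cL(\beta^*+t\Delta^0)$, the equation $\nabla\cL(\bo)_S=0$ gives
\begin{equation}\label{eq:energy}
\rho\|\Delta^0\|_2^2\le\int_0^1\Delta^{0\top}H_t\Delta^0\,dt=-u^\top\Delta^0\lesssim s\eta^2 .
\end{equation}
In particular, $\|\Delta^0\|_2\le\|u_S\|_2/\rho$.

\emph{Step 3: entrywise bounds.} The second derivative of $t\mapsto\nabla_j\cL(\beta^*+t\Delta^0)$ is $1/n$ times a sum of third central moments over the risk sets. Each has one factor from covariate $j$ and two from $\Delta^{0\top}X$. The derivative is therefore at most $2M\Delta^{0\top}H_t\Delta^0$ in absolute value. By \eqref{eq:conc} and \eqref{eq:energy},
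\[
\nabla\cL(\bo)=u+\Sigma\Delta^0+z,\qquad\|z\|_\infty\lesssim s\eta^2 .
\]
Multiplying by $w_j^\top$ gives $\Delta^0_j=-w_j^\top(u+z)$ for $j\in S$, and $\nabla_j\cL(\bo)=w_j^\top(u+z)$ for $j\notin S$. Both are $O(\eta+\omega s\eta^2)$. \qed

\section{Proof of Theorem \ref{t:oracle}}

We analyze the algorithm without the cap $m$, and show in Step 5 that the cap is not exceeded. Each run is analyzed conditionally on its initial state and on the success of all earlier runs.

Call a run of Stage 1 \emph{coarse} if $\tau>\tau_*$ and \emph{fine} otherwise. Condition \ref{c:re} with $\Delta=r\mathbf e_1$ and \eqref{eq:smooth} give $\rho r\le8M$. Hence $\tau_*<M/2<2^K\lambda$, so the first run is coarse. The last run of Stage 1 is fine by \eqref{eq:lambda}. Put $B=\Gamma r\ge\|\bo\|_1$. In Stage 1, \eqref{eq:drift} and \eqref{eq:tuning} give
\begin{equation}\label{eq:drift1}
\cG V\le-V+3\tau\Phi+\rho\|\Delta\|_2^2/(1400\,\Gamma).
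\end{equation}
When the level passes from $\tau$ to $\tau/2$, the potential changes by
\begin{equation}\label{eq:switch}
\frac\tau2(\|\bo\|_1-\|\beta\|_1-\Phi)\le\frac\tau2\min\{B,\sqrt s\|\Delta\|_2\}.
\end{equation}

\emph{Step 1: coarse runs.} A coarse run succeeds if it ends with $V\le6\tau B$. The first run starts with $V=\cL(0)-\cL(\bo)\le2MB\le4\tau B$. By \eqref{eq:switch}, any run that follows a successful coarse run starts with $V\le13\tau B$, where $\tau$ is its own level. Thus $V\le13\tau B$ throughout each coarse run.

By \eqref{eq:lambda}, $\nabla\cL(\bo)^\top\Delta\ge-\tau\|\beta\|_1/2$, and so
\[
V\ge D(\Delta)+\tau\|\beta\|_1/2-\tau B .
\]
It follows that $V\ge-\tau B$, $D(\Delta)\le14\tau B$ and $\|\Delta\|_1\le29B$. If $\|\Delta\|_1\le21\sqrt s\|\Delta\|_2$, then Condition \ref{c:re} applies to $\Delta/(29\Gamma)$, and convexity gives $\rho\|\Delta\|_2^2\le58\Gamma D(\Delta)\le812\Gamma\tau B$. Otherwise
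\[
\rho\|\Delta\|_2^2\le\frac{841\rho B^2}{441s}=\frac{841\cdot420}{441}\Gamma\tau_*B\le812\Gamma\tau B .
\]
Since $\Phi\le B$, \eqref{eq:drift1} yields $\cG V\le-V/4$ whenever $V>6\tau B$. By Lemma \ref{l:decay} with $v=w=6\tau B$, a coarse run with index $k$ fails with probability at most $3e^{-\ell-k}$.

\emph{Step 2: fine runs.} Put $\nu=\tau^2s/\rho$ and $x=\rho\|\Delta\|_2/(\tau\sqrt s)$. Then $\rho\|\Delta\|_2^2=\nu x^2$ and $\tau\Phi\le\tau\|\Delta_S\|_1\le\nu x$. By Lemma \ref{l:growth},
\[
V\ge\Psi_\tau(\Delta)-\tau\|\Delta_S\|_1\ge\nu\{x\min(x,20)/2-x\}.
\]
Hence $V\ge-\nu/2$, and $V\ge6\nu x$ if $x\ge14$. Therefore
\begin{equation}\label{eq:x}
x\le\max\{14,\ V/(6\nu)\}.
\end{equation}
A fine run succeeds if it ends with $V\le84\nu$, in which case $x\le14$. The first fine run has $\tau>\tau_*/2$, so it starts with $V\le13\tau\Gamma r\le10920\Gamma\nu$. By \eqref{eq:switch}, each later fine run starts with $V\le4(84+7)\nu=364\nu$.

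If $84\nu<V\le10920\Gamma\nu$, then \eqref{eq:x} gives
\[
3\tau\Phi\le V/2,\qquad\rho\|\Delta\|_2^2\le V^2/(36\nu)\le304\Gamma V .
\]
So $\cG V\le-V/4$ by \eqref{eq:drift1}. By Lemma \ref{l:decay} with $v=w=84\nu$, a fine run with index $k$ fails with probability at most $163\Gamma e^{-\ell-k}$. Summing over $k$, Stage 1 fails with probability at most $260\Gamma e^{-\ell}$.

\emph{Step 3: Stage 2 remains local.} Now $\tau=\lambda$, and $\nu,x$ are as above. Switching to $p_\lambda$ changes $V$ by $\sum_j\{h(\beta_j)-h(\bo_j)\}\le\lambda\|\Delta_S\|_1\le14\nu$. Stage 2 thus starts with $x\le14$ and $V\le98\nu$. Condition \ref{c:pen} implies
\[
p_\lambda(|\beta_j|)-p_\lambda(|\bo_j|)\ge
\begin{cases}
\lambda|\Delta_j|-\rho\Delta_j^2/8,&j\notin S,\\
-\rho\Delta_j^2/8,&j\in S,\ |\bo_j|\ge\theta,\\
-\lambda|\Delta_j|,&j\in S,\ |\bo_j|<\theta .
\end{cases}
\]
Together with Lemma \ref{l:growth}, this shows that for $x\le20$,
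\begin{equation}\label{eq:g2}
V\ge F(\beta)-F(\bo)\ge\tfrac38\rho\|\Delta\|_2^2-\lambda\sqrt{s_0}\|\Delta\|_2 .
\end{equation}
On the sphere $x=20$, the right side is at least $130\nu$. By Lemma \ref{l:drift}, $F-F(\bo)\le98\nu$ along the whole polygonal path of the iterates. This path cannot reach the sphere, so \eqref{eq:g2} holds throughout Stage 2.

\emph{Step 4: contraction in Stage 2.} For $j\notin A$ we have $|\Delta_j|=|\bo_j|$. If this is at least $\theta$, then $\lambda|\bo_j|\le\rho\Delta_j^2/64$. Hence $\lambda\Phi\le\lambda\sqrt{s_0}\|\Delta\|_2+\rho\|\Delta\|_2^2/64$. Since $\mu=\rho/4$ and $M^2/(2\kappa)\le\rho/64$, \eqref{eq:drift} gives
\begin{equation}\label{eq:drift2}
\cG V\le-V+\tfrac3{16}\rho\|\Delta\|_2^2+3\lambda\sqrt{s_0}\|\Delta\|_2 .
\end{equation}
Put $s_1=\max(s_0,1)$, $\nu_1=\lambda^2s_1/\rho$ and $y=\rho\|\Delta\|_2/(\lambda\sqrt{s_1})$. Then
\[
V\ge\nu_1(3y^2/8-y)\ge-\nu_1,\qquad\cG V\le-V+\nu_1(3y^2/16+3y).
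\]
The last bracket is at most $420$ for $y\le40$, and at most $\frac34(3y^2/8-y)$ for $y\ge40$. So $\cG V\le-V/4$ whenever $V>560\nu_1$. By Lemma \ref{l:decay}, the first run of Stage 2 ends with $V\le560\nu_1$, except with probability at most $se^{-\ell}$. This inequality persists during the final run and implies $y\le40$. That proves the error bound for $s_0\ge1$.

Suppose that $s_0=0$. The final run starts with $\|\Delta\|_2\le40\lambda/\rho<\theta$. So $\beta_j\ne0$ for all $j\in S$, whence $S\subseteq A$ and $\Phi=0$. Thus \eqref{eq:drift2} remains valid without probes. Together with \eqref{eq:g2}, it gives $V\ge\frac38\rho\|\Delta\|_2^2$ and $\cG V\le-V/2$. Apply Lemma \ref{l:decay} with $v=0$, $w=3\rho\varepsilon^2/8$ and $V_0\le560\lambda^2/\rho$. The final run ends with $\|\Delta\|_2\le\varepsilon$, except with probability at most $1867e^{-\ell}$. As $\theta>2\varepsilon$, we then have $\hS=S$. If the run is continued, the same lemma and monotonicity give $V_t\to0$ almost surely.

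The total failure probability is at most $(260\Gamma+s+1867)e^{-\ell}\le\alpha$.

\emph{Step 5: size of the working set.} Suppose that all runs succeed. By Lemma \ref{l:drift}, the number of admissions in a run is at most $2M^2/\tau^2$ times the total decrease of $V$. A coarse run has at most $28M^2B/\tau$ admissions. These sum to at most $56M^2B/\tau_*=23520\Gamma sM^2/\rho$. In units of $sM^2/\rho$, the first fine run has at most $21841\Gamma$ admissions, each of the at most $K$ later fine runs has at most $729$, and Stage 2 has at most $198$. The total is less than $m$. \qed

\section{Proof of Theorem \ref{t:time}}

Initialization costs $O(p+N)$. The runs have total duration $T\lesssim K(\ell+K)+\log\{\lambda/(\rho\varepsilon)\}$. The expected number of clocked updates is at most $\kappa mT$, and each costs $O(N)$.

By Lemma \ref{l:probe}, a probe with $|g_j|\ge2\tau$ has conditional expected cost $O(N)$ times its conditional probability of admission. There are at most $m+1$ admissions, so these probes have total expected cost $O(Nm)$.

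A run of duration $t$ has at most $4Mpt/\tau$ probes in expectation, including discarded ones. Those that are discarded or have $|g_j|<2\tau$ cost $O(M/\tau)$ each in expectation. Their total expected cost is at most a constant times
\[
\frac{M^2p}{\lambda^2}\Big\{\ell+\sum_{k=0}^K(\ell+k)4^{-k}\Big\}\lesssim\frac{M^2p\,\ell}{\lambda^2}.
\]
Adding the three contributions proves the theorem. \qed

\section{Proof of Theorem \ref{t:opt}}

\subsection{The upper bound}

Take $\rho=\rho_0/16$, $r=1/2$, $\Gamma=3$, $\lambda=\rho b/840$, $\varepsilon=\lambda/(\rho n)$, and MCP with $a_1=4/\rho$. Use equality in \eqref{eq:tuning}, with $\alpha/2$ in place of $\alpha$. Since $b\le1/s$, the right inequality in \eqref{eq:lambda} holds, and $s\eta\le1/C_1$. For $C_1$ large, Theorem \ref{t:model} shows that, with probability at least $1-\alpha/2$, Condition \ref{c:re} holds and
\[
\|\nabla\cL(\bo)\|_\infty\le\lambda/2,\qquad\|\bo-\beta^*\|_\infty\le b/2,\qquad\|\bo\|_1\le3r .
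\]
As $\theta=64b/840<b/2$, we have $s_0=0$, and Theorem \ref{t:oracle} applies. For $C_1$ large we also have $\lambda\ge n^{-1/2}$ and $s\le\sqrt n$. Thus $K\lesssim\log n$ and $\ell\lesssim\log(s/\alpha)\le\log(n/\alpha)$. Theorem \ref{t:time} gives the cost.

\subsection{The lower bounds}

We prove a bound for each summand in (b); the larger of the two is at least their average. We may assume that no value is read twice. Let $Q_k$ be the number of values read from covariate $k$, and let $Q=\sum_kQ_k$.

Both arguments use the following construction. Let $X$ be time-independent and $f(X)=\lambda_0e^{\beta^{*\top}X}$, with the constant $\lambda_0$ chosen so that $\E f(X)=1/6$. In our examples $\lambda_0\le1/6$ and $|\beta^{*\top}X|\le1$, so $f<1/2$. Given $X$, let the failure and censoring times be independent exponential variables with rates $f(X)$ and $1-f(X)$, and end follow-up at $t^*=1$. Then $Z$ is independent of $X$. Given $X$ and $Z<1$, a failure is observed with probability $f(X)$. Consequently the law of the response $(Z,\delta)$ is the same in all examples, and
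\begin{equation}\label{eq:sigma}
\Sigma=\frac{1-e^{-1}}6\operatorname{Cov}_f(X)\succeq\frac1{10}\operatorname{Cov}_f(X),
\end{equation}
where $\operatorname{Cov}_f$ refers to the law of $X$ tilted by the density $6f$.

\medskip\emph{The first summand.} Let $X_j=\sigma\zeta_j$, where the $\zeta_j$ are independent fair signs and $\sigma^2=26\rho_0\le1$. For $|T|\le s$, let $P_T$ be the law with $\beta^*=b\sum_{j\in T}\mathbf e_j$. With $\vartheta=\tanh(\sigma b)$, the failure rate is
\[
f_T=\frac16\prod_{j\in T}(1+\vartheta\zeta_j).
\]
By \eqref{eq:sigma}, $\Sigma$ is diagonal with entries at least $\sigma^2(1-\tanh^21)/10\ge\rho_0$. So $P_T\in\mathcal P$.

Fix $T$ of size $s-1$ and $k\notin T$. The density of $P_{T\cup\{k\}}$ with respect to $P_T$ for subject $i$ is $1+\gamma_i\zeta_{ik}$. Here $\gamma_i$ is $\vartheta$ for a failure, $-\vartheta f_T/(1-f_T)$ for censoring before time $1$, and $0$ otherwise. Thus $|\gamma_i|\le\vartheta$, and $\gamma_i$ does not involve covariate $k$. The data other than covariate $k$ therefore have the same law in both models. Given those data, the signs $\zeta_{ik}$ are independent, with means $0$ and $\gamma_i$ respectively. Each read of covariate $k$ contributes Kullback--Leibler divergence
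\[
-\tfrac12\log(1-\gamma_i^2)\le\log\cosh(\sigma b)\le\sigma^2b^2/2 .
\]
The chain rule, and data processing for the event $\{\hS=T\}$, give
\[
\frac{\sigma^2b^2}2\,\E_TQ_k\ge(1-\alpha)\log\frac1{P_{T\cup\{k\}}(\hS=T)}-\log2 .
\]
For a set $S$ of size $s$, the $s$ events $\{\hS=S\setminus\{k\}\}$, $k\in S$, are disjoint errors under $P_S$. Hence the average of $P_{T\cup\{k\}}(\hS=T)$ over all pairs $(T,k)$ is at most $\alpha/s$. By Jensen's inequality, the average of the right side above is at least $\frac34\log(s/\alpha)-\log2\ge\frac14\log(s/\alpha)$. Each $T$ has at least $p/2$ choices of $k$, so for some $T$,
\[
\E_TQ\ge\frac{p\log(s/\alpha)}{104\rho_0b^2}.
\]

\medskip\emph{The second summand.} We hide two nearly identical covariates with opposite effects. Under $P_0$, all covariates are independent fair signs and $\beta^*=0$. Under $P_{kl}$, for $k\ne l$, covariate $X_l$ is instead obtained by flipping $X_k$ independently with probability $u=13\rho_0\le1/2$, and $\beta^*=b(\mathbf e_k-\mathbf e_l)$. Note that $b\le1/2$.

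Clearly $P_0\in\mathcal P$. For $P_{kl}$, put $z=\E e^{\beta^{*\top}X}=1-u+u\cosh2b\in[1,1.28]$. Under the tilted law, $X_k\ne X_l$ has probability $u'=u\cosh(2b)/z\ge u$, and $1-u'=(1-u)/z\ge0.39$. The variables $(X_k\pm X_l)/\sqrt2$ are uncorrelated under this law, and both have variance at least $2u'(1-u')\ge0.78u$. By \eqref{eq:sigma}, $\Sigma\succeq\rho_0I$. Also $\Sigma_{SS^c}=0$, so $\omega\le\sqrt2/\rho_0$ and $P_{kl}\in\mathcal P$.

Given a failure, the mean of $X_k$ is $u\sinh(2b)/z$. Given censoring before time $1$ it is $-1/5$ times this number, and given $Z=1$ it is $0$. The means of $X_l$ have the opposite signs. All are at most $3ub$ in absolute value. Set
\[
d=\Big\lfloor\min\Big\{\frac1{288(3ub)^2},\ \log_2\frac{p-1}{144}\Big\}\Big\rfloor .
\]
We define three laws for the transcript of the algorithm. Under $\widetilde P_{kl}$, the data come from $P_{kl}$, but in each of covariates $k$ and $l$, all reads after the first $d$ are answered by fresh fair signs. Under $\widetilde P_k^+$, in addition, all reads of covariate $l$ are answered by fresh fair signs; this law does not depend on $l$. Under $\widetilde P_l^-$, the same is done to covariate $k$ instead of $l$.

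A sign with mean $\gamma$ has divergence at most $\gamma^2$ from a fair sign. By the chain rule and Pinsker's inequality,
\[
\operatorname{TV}(\widetilde P_k^+,P_0)\le\sqrt{d(3ub)^2/2}\le1/24 .
\]
Next fix $k$, and condition on the responses, the random seed of the algorithm, and all underlying values of covariate $k$. The likelihood ratio $\Lambda_l$ of $\widetilde P_{kl}$ to $\widetilde P_k^+$ is a product of at most $d$ factors, one for each of the first $d$ reads of covariate $l$. Each factor lies in $[0,2]$ and has mean one given the past. Different ratios never change at the same read. Hence, under $\widetilde P_k^+$, we have $\E\Lambda_l\Lambda_{l'}=1$ for $l\ne l'$ and $\E\Lambda_l^2\le2^d$. It follows that
\[
\operatorname{TV}\Big(\frac1{p-1}\sum_{l\ne k}\widetilde P_{kl},\ \widetilde P_k^+\Big)\le\frac12\sqrt{\frac{2^d}{p-1}}\le\frac1{24}.
\]
Thus for fixed $k$, the average of $\widetilde P_{kl}$ over $l$ is within $1/12$ of $P_0$. Using $\widetilde P_l^-$, the same holds for fixed $l$ and the average over $k$.

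The transcript laws $P_{kl}$ and $\widetilde P_{kl}$ agree on $\{Q_k\le d,\,Q_l\le d\}$. Therefore
\[
\tfrac14\ge P_{kl}(\hS=\emptyset)\ge\widetilde P_{kl}(\hS=\emptyset)-\widetilde P_{kl}(Q_k>d)-\widetilde P_{kl}(Q_l>d).
\]
Average over $(k,l)$, replace each of the three terms by its value under $P_0$, and apply Markov's inequality. This gives
\[
\frac14\ge\frac34-\frac3{12}-\frac{2\,\E_0Q}{p(d+1)} .
\]
Hence $\E_0Q\ge p(d+1)/8\gtrsim p\min\{(\rho_0b)^{-2},\log p\}$, since $p\ge300$. \qed

\end{document}
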